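\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cplx}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1.} #2\par\smallskip}

\title[Stable blow-up at a Kirchhoff junction]{Coupled quadratic Schr\"odinger equations: Stable blow-up at a Kirchhoff junction for large $\sigma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
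We consider the system of second-harmonic generation on a bounded interval, with the two harmonics joined at one endpoint by Kirchhoff conditions. The junction conserves one mass and the quadratic interaction conserves another. We prove that together they create singularities, although the problem is mass-subcritical. Suppose that the ratio of the two dispersion coefficients is large and that the coupling constant in the second equation is small. For the model of Bhandari, Capistrano-Filho, Majumdar and Tanaka, this means that the parameter $\sigma$ is large. Then a nonempty open set of $H^1$ data leads to self-similar blow-up at the junction, and the $L^2$ norm grows like $(T^*-t)^{-3/4}$. The open set can be chosen so that no Dirichlet control in a prescribed ball of $H^1(0,T)$ prevents the blow-up.
\end{abstract}
\maketitle

\section{Introduction}

The interaction of an optical wave $u$ with its second harmonic $v$ is described by
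\begin{equation}\label{system}
\begin{cases}
iu_t+\gamma_1u_{xx}-\alpha_1u+\bar uv=0,\\
i\sigma v_t+\gamma_2v_{xx}-\alpha_2v+\frac a2u^2=0,
\end{cases}
\end{equation}
where $\sigma,\gamma_1,\gamma_2,a>0$ and $\alpha_1,\alpha_2\ge0$. Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT} start from this model with $a=1/\sigma$. They pose its linear part on $\Omega=(0,1)$ with the Kirchhoff conditions
\begin{equation}\label{kirchhoff}
u(t,1)=v(t,1),\qquad \gamma_1u_x(t,1)+\frac{\gamma_2}{\sigma}v_x(t,1)+\alpha u(t,1)=0,
\end{equation}
and obtain null controllability and rapid stabilization from $x=0$ when
\[
\kappa:=\frac{\sigma\gamma_1}{\gamma_2}>3 .
\]
They leave open the well-posedness of the nonlinear problem. A quadratic nonlinearity is mass-critical in dimension four, so one would expect all solutions to be global in dimension one. We show that this expectation is false.

\subsection{Problem setting}
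Let $\alpha\ge0$ and $T>0$. We complete \eqref{system}--\eqref{kirchhoff} by
\begin{equation}\label{data}
(u,v)(t,0)=h(t),\qquad (u,v)(0,\cdot)=(u_0,v_0).
\end{equation}
The control $h\in H^1(0,T;\cplx^2)$ satisfies $h(0)=0$, and the data belong to
\[
\mathcal H=\{(u,v)\in[H^1(\Omega)]^2\mid u(0)=v(0)=0,\ u(1)=v(1)\}.
\]
For all values of the parameters there is a unique maximal solution, continuous with values in $[H^1(\Omega)]^2$ (Proposition \ref{lwp}).

Put $b=a/(2\sigma)$. For $h=0$, integration by parts gives
\begin{equation}\label{masses}
\begin{aligned}
\frac d{dt}\int_\Omega(|u|^2+|v|^2)\,dx&=2(b-1)\im\int_\Omega\bar u^2v\,dx,\\
\frac d{dt}\int_\Omega(b|u|^2+|v|^2)\,dx&=2(1-b)\gamma_1\im(\bar uu_x)(t,1).
\end{aligned}
\end{equation}
The first mass would be conserved without the nonlinearity. The second would be conserved if \eqref{kirchhoff} were replaced by separate Dirichlet or Neumann conditions. Thus neither coupling alone can make the $L^2$ norm unbounded. But the two masses differ unless $b=1$, and this raises two questions.

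\medskip
\noindent\textbf{Problem $\mathcal A$:} Can the two couplings, acting together, produce infinite mass in finite time?

\medskip
\noindent\textbf{Problem $\mathcal B$:} If so, does the singularity survive perturbations of the data and the action of a boundary control?

\subsection{Literature review}

\subsubsection{Quadratic Schr\"odinger systems}
On $\R^n$, Hayashi, Ozawa and Tanaka \cite{HOT} proved global existence in $L^2$ and in $H^1$ for $n\le3$. Their virial argument for blow-up requires $n\ge4$. So do the results without mass resonance of Inui, Kishimoto and Nishimura \cite{IKN}, Dinh and Forcella \cite{DF}, and Nguyen and Dinh \cite{ND}. Blow-up below the mass-critical power is known for nonlinearities such as $|u|^p$, which do not conserve mass and give a sign to the evolution of $\int u$; see \cite{IW,Oh}.

\subsubsection{Junctions and point interactions}
Kirchhoff couplings between the components of a system were studied for linear parabolic control problems in \cite{BBH}. For the scalar equation on a star graph, Genoud, Le Coz and Royer \cite{GLR} constructed a solution that blows up at the vertex. There the mass is conserved and the power is critical. Holmer and Liu \cite{HL} built self-similar profiles for a supercritical point nonlinearity from parabolic cylinder functions. Their work is the closest to our construction of the profile.

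\subsubsection{Stable self-similar blow-up}
For slightly mass-supercritical Schr\"odinger equations, stable self-similar blow-up is due to Merle, Rapha\"el and Szeftel \cite{MRS}, and the profiles to Bahri, Martel and Rapha\"el \cite{BMR}. Li \cite{Li} reduced the asymptotic stability of such profiles to mode stability. Recent preprints treat the two-dimensional Zakharov system \cite{GLM} and a supercritical defocusing equation on the twelve-dimensional torus \cite{OAI}. We know of no earlier result on stable self-similar blow-up for a mass-subcritical Schr\"odinger system, and of no blow-up result for \eqref{system} with $H^1$ data in one dimension.

\subsection{Main results and further comments}
Write $\jb x=1+|x|$ and set
\begin{equation}\label{parameters}
\eps=\kappa^{-1/2},\qquad \beta=\frac{a\gamma_1}{2\gamma_2},\qquad \delta=\eps^{1/4}+\beta,\qquad w(x)=\frac{\eps}{(\eps+x)^2}+\frac{\beta}{\jb x^2}.
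\end{equation}
Note that $b=\eps^2\beta$. Our first result provides the profile. In it, $x\ge0$ is the rescaled distance to the junction.

\begin{theorem}\label{th-profile}
There are absolute constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$, the problem
\begin{equation}\label{profile}
\begin{cases}
U''+\frac{ix}2U'+iU+\bar UV=0,& x>0,\\
\eps^2V''+\frac{ix}2V'+iV+\beta U^2=0,& x>0,\\
U(0)=\eps V(0),\quad U'(0)+\eps^3V'(0)=0
\end{cases}
\end{equation}
has a smooth solution satisfying
\begin{equation}\label{profile-bounds}
|U(0)-\tfrac i2|\le C\delta,\qquad |U|+\jb x|U'|\le C\jb x^{-2},\qquad |V|\le Cw,\qquad \sup_x\jb x^3|V'|<\infty .
\end{equation}
\end{theorem}

Put $Y=(\eps^{-1}U,V)$. Our second result answers both problems when $\delta$ is small.

\begin{theorem}\label{th-main}
There is an absolute constant $\delta_1\in(0,\delta_0]$ with the following property. Assume that $\delta\le\delta_1$, and let $\alpha,\alpha_1,\alpha_2\ge0$ and $T,M>0$. Then there is a nonempty open set $\mathcal O\subset\mathcal H$ such that, for every $(u_0,v_0)\in\mathcal O$ and every $h$ with $h(0)=0$ and $\|h\|_{H^1(0,T)}\le M$, the solution of \eqref{system}--\eqref{data} blows up at a time $T^*<T$. Moreover, with $R(t)=(\gamma_1(T^*-t))^{-1/2}$,
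\begin{equation}\label{convergence}
\lim_{t\uparrow T^*}\Big\|(T^*-t)\,(u,v)\Big(t,1-\frac{\cdot}{R(t)}\Big)-Y\Big\|_{H^1(0,R(t))}=0 .
\end{equation}
In particular, $(T^*-t)^{3/4}\|(u,v)(t)\|_{L^2(\Omega)}$ has a finite positive limit, and
\[
\lim_{t\uparrow T^*}(T^*-t)\,u(t,1)=\sqrt\kappa\,\big(\tfrac i2+O(\delta)\big).
\]
\end{theorem}

\begin{remark}
We comment on the scope of these theorems and on the method.
\begin{itemize}
\item Let $a=1/\sigma$, as in \cite{BCMT}, and fix any $\gamma_1,\gamma_2>0$. Then $\delta\to0$ as $\sigma\to\infty$. Hence the uncontrolled system has stable blow-up for all large $\sigma$, inside the range $\kappa>3$ considered there.
\item Some restriction on the parameters is necessary. If $a=2\sigma$ and $h=0$, the $L^2$ norm is constant by \eqref{masses}.
\item The guiding picture is that $v$ lives in a layer of relative width $\eps$ at the junction, and acts on $u$ as a point interaction with memory. As $\delta\to0$, the eigenvalue problem for the linearization reduces to
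\[
\frac{\Gamma(\lambda+\frac12)}{\Gamma(\lambda)}=\pm\Gamma(\tfrac32).
\]
Its only root with $\re\lambda\ge0$ is $\lambda=1$, which corresponds to a shift of $T^*$. The main difficulty is to justify this singular limit uniformly in $\lambda$. No numerical computation is used.
\item Deducing stability from mode stability by a compact perturbation argument is a known scheme; see Donninger \cite{Don} and, for Schr\"odinger equations, \cite{Li}. We also use iterated rescaling, in the spirit of Bricmont and Kupiainen \cite{BK}. Lemma \ref{key} controls the fast waves that return from the other end of the interval.
\end{itemize}
\end{remark}

\subsection{Structure of the article}
Section \ref{sec2} constructs the profile. Section \ref{sec3} proves mode stability, then linear stability, and then Theorem \ref{th-main}. Section \ref{sec4} lists some open questions. Appendix \ref{apxA} contains the local theory, and Appendix \ref{apxB} compares long intervals with the half-line.

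\section{The self-similar profile}\label{sec2}

In this section and in Subsection \ref{sec-mode}, we assume $\delta\le\frac12$, and the constants in $C$ and $O(\cdot)$ are absolute. The weight $w$ satisfies
\begin{equation}\label{weight}
\int_0^\infty w\,dx\le2,\qquad \int_0^\infty x^{1/4}\jb x^{1/4}w\,dx\le C\delta,\qquad w(x)\le\delta x^{-2}.
\end{equation}

\subsection{The free equation in similarity variables}
For $\lambda\in\cplx$ let
\[
P^\eps_\lambda=\eps^2\partial_x^2+\frac{ix}2\partial_x+i(\lambda+1),\qquad\text{so that}\qquad (P^\eps_\lambda\phi)'=P^\eps_{\lambda+1/2}\phi'.
\]
We omit the superscript when $\eps$ is replaced by $1$. The dilation $x\mapsto x/\eps$ transforms $P_\lambda$ into $P_\lambda^\eps$.

Let $\re\lambda\ge-\frac12$. As in \cite[Section 2]{Li}, we write the resolvent in terms of the free flow. For $f\in L^2(\R)$ set
\[
\mathcal R^\eps_\lambda f=i\int_0^1r^\lambda f_r\,dr,\qquad f_r(x)=\big(e^{i(1-r)\eps^2\partial_x^2}f\big)(\sqrt r\,x).
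\]
We have $P^\eps_\lambda(r^\lambda f_r)=i\partial_r(r^{\lambda+1}f_r)$ and $\|f_r\|_{L^2}=r^{-1/4}\|f\|_{L^2}$. Therefore
\begin{equation}\label{resolvent}
P^\eps_\lambda\mathcal R^\eps_\lambda f=-f,\qquad \|\mathcal R^\eps_\lambda f\|_{L^2}\le4\|f\|_{L^2},\qquad (\mathcal R^\eps_\lambda f)'=\mathcal R^\eps_{\lambda+1/2}f'\quad\text{if }f\in H^1 .
\end{equation}
The operator $\mathcal R^\eps_\lambda$ preserves parity. For $f\in L^2(\R_+)$, let $\mathcal D^\eps_\lambda f$ be the result of applying it to the odd extension of $f$ and restricting to $\R_+$. The kernel of $\mathcal R_\lambda$ is
\begin{equation}\label{kernel}
K_\lambda(x,\eta)=\frac{e^{i\pi/4}}{2\sqrt\pi}\int_0^1\frac{r^\lambda}{\sqrt{1-r}}\exp\Big(\frac{i(\sqrt r\,x-\eta)^2}{4(1-r)}\Big)dr .
\end{equation}
Define
\[
d(\lambda)=\frac1{2K_\lambda(0,0)}=e^{-i\pi/4}\frac{\Gamma(\lambda+\frac32)}{\Gamma(\lambda+1)},\qquad \Phi_\lambda(x)=2d(\lambda)K_\lambda(x,0)\quad(x\ge0).
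\]
By Stirling's formula, $|d(\lambda)|$ is comparable to $\jb\lambda^{1/2}$ for $\re\lambda\ge-\frac12$.

\begin{lemma}\label{free}
Let $\re\lambda\ge-\frac12$.
\begin{itemize}
\item[(i)] $\mathcal D^\eps_\lambda f$ is the only solution in $L^2(\R_+)$ of $P^\eps_\lambda\phi=-f$ with $\phi(0)=0$.
\item[(ii)] We have $P_\lambda\Phi_\lambda=0$, $\Phi_\lambda(0)=1$, $\Phi_\lambda'(0)=-d(\lambda)$, and
\[
|\Phi_\lambda|+\jb x|\Phi_\lambda'|\le C_\lambda\jb x^{-2-2\re\lambda},\qquad \|\Phi_\lambda\|_{L^2}^2\le4|d(\lambda)|.
\]
\end{itemize}
If $\re\lambda\ge0$, the following also hold.
\begin{itemize}
\item[(iii)] $\Phi_{\lambda-1/2}'=-d(\lambda-\frac12)\Phi_\lambda$, $\ |\Phi_\lambda|\le C$, and $|\Phi_\lambda(x)-1|\le C\jb\lambda^{1/2}x^{1/4}$.
\item[(iv)] For $f\in L^1\cap L^2(\R_+)$,
\[
|\mathcal D_\lambda f(x)|\le C\int_0^\infty\min\{1,(x\eta)^{1/4}\}|f(\eta)|\,d\eta,\qquad
(\mathcal D_\lambda f)'(0)=\int_0^\infty e^{i\eta^2/4}\Phi_\lambda f\,d\eta,
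\]
and $|(\mathcal D^\eps_\lambda f)'(0)|\le C\eps^{-2}\|f\|_{L^1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By dilation it suffices to consider $P_\lambda$. If $P_\lambda\phi=0$, then $\tilde\phi=e^{ix^2/8}\phi$ solves
\[
-\tilde\phi''-\frac{x^2}{16}\tilde\phi=i\big(\lambda+\tfrac34\big)\tilde\phi .
\]
The operator on the left is in the limit point case at infinity \cite[Theorem X.8]{RS}. With the Dirichlet condition at $0$ it is thus self-adjoint on its maximal domain. Since $i(\lambda+\frac34)$ is not real, uniqueness follows.

(ii) The function $K_\lambda(\cdot,0)$ is even and continuous, and $-P_\lambda K_\lambda(\cdot,0)$ is the Dirac mass at $0$. This gives the equation and the values at $0$. The substitution $s=r/(1-r)$ shows that $\Phi_\lambda$ is a multiple of
\[
\int_0^\infty s^\lambda(1+s)^{-\lambda-3/2}e^{isx^2/4}\,ds .
\]
Rotating the contour to $i\R_+$ gives the decay. Finally, integrate over $\R_+$ the identity
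\[
\Big(\im(\bar\Phi_\lambda\Phi_\lambda')+\frac x4|\Phi_\lambda|^2\Big)'=-\big(\re\lambda+\tfrac34\big)|\Phi_\lambda|^2
\]
to obtain the $L^2$ bound.

(iii) The first assertion follows from (i) and (ii). The third follows from \eqref{kernel} and $|e^{is}-1|\le2|s|^{1/8}$. For the second, put $r=1-p^2$ and $\omega=\im\lambda$. We must show that
\[
J=\int_0^1(1-p^2)^{\re\lambda}e^{i\Theta(p)}dp,\qquad \Theta(p)=\omega\log(1-p^2)+\frac{x^2}{4p^2},
\]
is $O(\jb\lambda^{-1/2})$. Taking absolute values gives $|J|\le C\jb{\re\lambda}^{-1/2}$. If $\omega\ne0$, then
\[
\Theta'(p)=-\frac{2\omega}{p^3}\Big(p^4+p^6+p^8+\dots+\frac{x^2}{4\omega}\Big).
\]
Let $p_0\in[0,1)$ be the zero of the bracket if there is one, and let $p_0=0$ otherwise. The bracket has modulus at least $|p^4-p_0^4|\ge p^3|p-p_0|$. Hence $|\Theta'(p)|\ge2|\omega||p-p_0|$.

The function $\Theta'$ is rational of bounded degree, so it has a bounded number of intervals of monotonicity. The amplitude is monotone and at most $1$. Integrating by parts on $\{|p-p_0|\ge|\omega|^{-1/2}\}$, as in van der Corput's lemma, gives $|J|\le C|\omega|^{-1/2}$. The two bounds together prove the claim.

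(iv) The phases in $K_\lambda(x,\eta)$ and $K_\lambda(x,-\eta)$ differ by $\sqrt r\,x\eta/(1-r)$, and $(1-r)^{-3/4}$ is integrable. This gives the first bound. Next let $\phi$ be $\mathcal R_\lambda$ applied to the even extension of $f$. Then $\phi'(0)=0$, and $\mathcal D_\lambda f=\phi-\phi(0)\Phi_\lambda$ by (i). Thus
\[
(\mathcal D_\lambda f)'(0)=2d(\lambda)\int_0^\infty K_\lambda(0,\eta)f(\eta)\,d\eta ,
\]
and $K_\lambda(0,\eta)=e^{i\eta^2/4}K_\lambda(\eta,0)$ gives the formula. The last bound follows by dilation and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{th-profile}}
We first solve the problem with $U(0)=c$ prescribed and without the flux condition. We then choose $c$.

\step1{Weighted bounds at $\lambda=0$.}
The function $xe^{-ix^2/4}$ solves $P_0\phi=0$, and its Wronskian with $\Phi_0$ is $e^{-ix^2/4}$. For $f=O(\jb x^{-4})$, variation of constants and Lemma \ref{free}(i) give
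\[
\mathcal D_0^\eps f(x)=\frac{\Phi_0(x/\eps)}{\eps^2}\int_0^x\eta f\,d\eta+x\int_x^\infty e^{i(\eta^2-x^2)/(4\eps^2)}\frac{\Phi_0(\eta/\eps)}{\eps^2}f\,d\eta .
\]
The same formula holds with $1$ in place of $\eps$. When it is differentiated, the terms coming from the limits of integration cancel. Since $\eps^{-2}|\Phi_0(x/\eps)|\le C(\eps+x)^{-2}$, we find
\begin{align}
|f|\le\jb x^{-4}\quad&\Longrightarrow\quad|\mathcal D^\eps_0f|\le C\jb x^{-2},\quad|(\mathcal D_0^\eps f)'|\le C_\eps\jb x^{-3},\label{D1}\\
|f|\le\jb x^{-2}w\quad&\Longrightarrow\quad|\mathcal D_0f|\le C\delta\jb x^{-2},\quad|(\mathcal D_0f)'|\le C\jb x^{-3}.\label{D2}
\end{align}
For \eqref{D2} we used the bounds $\int|f|\le2$, $\int\eta|f|\le C\delta$ and $|f|\le\delta x^{-4}$, which follow from \eqref{weight}.

\step2{The fixed point.}
Let $|c-\frac i2|\le\frac14$. On continuous functions use the norm $\|U\|_*=\sup\jb x^2|U|$, and consider the ball $\|U\|_*\le\|\Phi_0\|_*+1$. Set
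\[
V[U]=c\,\eps^{-1}\Phi_0(\cdot/\eps)+\beta\,\mathcal D^\eps_0(U^2).
\]
By \eqref{D1}, $|V[U]|\le Cw$ and $|V[U]-V[\tilde U]|\le Cw\|U-\tilde U\|_*$. By \eqref{D2}, the map
\[
U\longmapsto c\,\Phi_0+\mathcal D_0\big(\bar U\,V[U]\big)
\]
is a contraction of the ball when $\delta$ is small. Its fixed point $U$ depends continuously on $c$. With $V=V[U]$, the differential equations in \eqref{profile} hold and $U(0)=\eps V(0)=c$. The last three bounds in \eqref{profile-bounds} hold as well.

\step3{The flux condition.}
By Lemma \ref{free}(iii), $\int_0^\infty\Phi_0=1/d(-\frac12)=2i\,d(0)$. Hence $\int_0^\infty V=2i\,d(0)c+O(\delta)$. Since $U$ and $U'$ are bounded, $|e^{i\eta^2/4}\Phi_0\bar U-\bar c|\le C\eta^{1/4}$. Lemma \ref{free}(iv) and \eqref{weight} now give $\eps^3V'(0)=O(\eps)$ and
\[
U'(0)+\eps^3V'(0)=-d(0)c+\bar c\int_0^\infty V\,dx+O(\delta)=-d(0)\,c\,(1-2i\bar c)+O(\delta).
\]
The remainder is continuous in $c$. The flux condition therefore has the form $c=\frac i2+\mathsf r(c)$, where $\mathsf r$ is continuous and $|\mathsf r|\le C\delta$. For small $\delta$, Brouwer's theorem gives a solution in the disc. \qed

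\medskip
We record for later use that
\begin{equation}\label{moments}
c=U(0)=\tfrac i2+O(\delta),\qquad \int_0^\infty V\,dx=-d(0)+O(\delta).
\end{equation}

\section{Stability of the blow-up}\label{sec3}

\subsection{Mode stability}\label{sec-mode}
The linearization at the profile is only real-linear. We complexify it by treating a perturbation (index $+$) and its conjugate (index $-$) as independent unknowns. Write $U^+=U$ and $U^-=\bar U$, and likewise for $V$. Without the flux condition, the eigenvalue problem reads
\begin{equation}\label{eigen}
\begin{cases}
\phi_\pm''\pm i\big(\frac x2\partial_x+\lambda+1\big)\phi_\pm+V^\pm\phi_\mp+U^\mp\psi_\pm=0,\\
\eps^2\psi_\pm''\pm i\big(\frac x2\partial_x+\lambda+1\big)\psi_\pm+2\beta U^\pm\phi_\pm=0,\\
\phi_\pm(0)=\eps\psi_\pm(0)=\zeta_\pm .
\end{cases}
\end{equation}

\begin{proposition}\label{mode}
Let $\delta$ be small enough. For $\re\lambda\ge0$ and $\zeta\in\cplx^2$, problem \eqref{eigen} has exactly one solution $\Psi_\lambda\zeta$ in $L^2(\R_+)$. It is holomorphic in $\re\lambda>0$, with values in $L^2\cap C^2_{\rm loc}[0,\infty)$. Define the $2\times2$ matrix $\mathsf M(\lambda)$ by
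\[
(\mathsf M(\lambda)\zeta)_\pm=-e^{\pm i\pi/4}\big(\phi_\pm'(0)+\eps^3\psi_\pm'(0)\big).
\]
Then $\det\mathsf M$ has exactly one zero in $\{\re\lambda\ge0\}$. This zero is simple and lies in $\{|\lambda-1|<\frac12\}$.
\end{proposition}

The delicate term is $\bar U\psi_+$. The function $\psi_+$ has size $\eps^{-1}$, and it need not be concentrated near $0$ when $\im\lambda$ is large. The next lemma uses the difference between the two dispersion coefficients to replace $\psi_+$ by its primitives, which are small. Let $E$ be the space of continuous functions on $[0,\infty)$ with $\|\phi\|_E=\sup\jb x^{-1/4}|\phi|<\infty$.

\begin{lemma}\label{layer}
Let $\re\lambda\ge0$, $\zeta\in\cplx$, $\phi\in E$ and $n=|\zeta|+\|\phi\|_E$. Set
\[
\psi=\psi[\zeta,\phi]=\zeta\eps^{-1}\Phi_\lambda(\cdot/\eps)+\mathcal D^\eps_\lambda(2\beta U\phi),\qquad \chi=\chi[\zeta,\phi]=\mathcal D_\lambda(\bar U\psi).
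\]
Then
\[
|\chi(x)|\le C\delta n\,x^{1/4},\qquad \Big|\chi'(0)-\frac{\bar c\,\zeta}{d(\lambda-\frac12)}\Big|\le C\delta n,\qquad \eps^3|\psi'(0)|\le C\delta\jb\lambda^{1/2}n .
\]
\end{lemma}

\begin{proof}
The last bound follows from Lemma \ref{free}(ii) and (iv). For the others, let
\[
g(x)=-2\beta\int_{|x|}^\infty U\phi\,d\eta\qquad(x\in\R).
\]
Then $g'$ is the odd extension of $2\beta U\phi$. Also $|g|\le C\beta n\jb x^{-3/4}$ and $\|g\|_{H^1}\le C\beta n$. On $\R_+$ define
\[
W=-\frac{\zeta}{d(\lambda-\frac12)}\Phi_{\lambda-1/2}(\cdot/\eps)+\mathcal R^\eps_{\lambda-1/2}g,\qquad Z(x)=\int_0^xW\,d\eta .
\]
By \eqref{resolvent} and Lemma \ref{free}(iii), $W'=\psi$ and $P^\eps_{\lambda-1/2}W=-g$. The first term of $W$ has $L^2$ norm at most $2\eps^{1/2}|d(\lambda-\frac12)|^{-1/2}|\zeta|$. The second has $H^1$ norm at most $C\beta n$. Hence
\begin{equation}\label{WZ}
\|W\|_{L^2}\le C\delta n,\qquad|Z(x)|\le C\delta n\,x^{1/2},\qquad W(0)=-\frac\zeta{d(\lambda-\frac12)}+O(\delta n).
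\end{equation}

The function $g_1=P^\eps_{\lambda-1}Z$ satisfies $g_1'=-g$ and $g_1(0)=\eps^2\psi(0)=\eps\zeta$. So $|g_1|\le C\delta n\jb x^{1/4}$. Since $Z''=\psi$, we have $P_{\lambda-1}Z=(1-\eps^2)\psi+g_1$. The Leibniz rule then gives
\begin{equation}\label{normal}
P_\lambda(\bar UZ)=(1-\eps^2)\bar U\psi+f,\qquad f=\bar Ug_1+2\bar U'W+Z\,P_0\bar U .
\end{equation}
By \eqref{profile} and \eqref{profile-bounds}, $|P_0\bar U|\le C\jb x^{-2}(1+w)$. With \eqref{WZ} and \eqref{weight}, this shows that $f\in L^2$ and
\[
\int_0^\infty\jb x^{1/4}|f|\,dx\le C\delta n .
\]
The function $\bar UZ$ is in $L^2$ and vanishes at $0$. By \eqref{normal} and Lemma \ref{free}(i),
\[
(1-\eps^2)\chi=-\bar UZ-\mathcal D_\lambda f .
\]
Since $(\bar UZ)'(0)=\bar c\,W(0)$, the two bounds on $\chi$ follow from \eqref{WZ} and Lemma \ref{free}(iii), (iv).
\end{proof}

\begin{proof}[Proof of Proposition \ref{mode}]
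Conjugation turns the equations with index $-$ into those with index $+$, with $\bar\lambda$ in place of $\lambda$. We therefore write the formulas only for the index $+$.

\step1{Solution of \eqref{eigen}.}
If $(\phi_\pm,\psi_\pm)$ is an $L^2$ solution, then $V\phi_-+\bar U\psi_+\in L^1\cap L^2$. By Lemma \ref{free}, the functions $\phi_\pm$ are bounded, $\psi_+=\psi[\zeta_+,\phi_+]$, and
\begin{equation}\label{fixed}
\phi_+=\zeta_+\Phi_\lambda+\mathcal D_\lambda(V\phi_-)+\chi[\zeta_+,\phi_+].
\end{equation}
Conversely, a solution in $E^2$ of \eqref{fixed} and of its counterpart with index $-$ yields an $L^2$ solution of \eqref{eigen}.

By Lemma \ref{free}(iv) and \eqref{weight}, $|\mathcal D_\lambda(V\phi_-)|\le C\delta\|\phi_-\|_E\,x^{1/4}$. Together with Lemma \ref{layer}, this shows that the right-hand side of the system is a contraction of $E^2$ with constant $C\delta$, uniformly in $\lambda$. So the solution exists and is unique, and
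\begin{equation}\label{holder}
\|\phi_\pm\|_E\le C|\zeta|,\qquad|\phi_\pm(x)-\zeta_\pm|\le C\jb\lambda^{1/2}|\zeta|\,x^{1/4}.
\end{equation}

For $\re\lambda>0$, the operators $\mathcal D^\eps_\lambda,\mathcal D_\lambda:L^2\to L^2$ and $\mathcal D_\lambda:L^1\cap L^2\to L^\infty$ are holomorphic in $\lambda$, and so is $\Phi_\lambda\in L^2\cap L^\infty$. The Neumann series gives holomorphy of $(\phi_+,\phi_-)$ in $E^2$, and then of $\Psi_\lambda\zeta$ in $L^2$. The differential equations give holomorphy in $C^2_{\rm loc}$.

\step2{The matrix $\mathsf M$.}
From \eqref{holder} and Lemma \ref{free}(iii),
\[
|e^{i\eta^2/4}\Phi_\lambda(\eta)\phi_-(\eta)-\zeta_-|\le C\jb\lambda^{1/2}|\zeta|\,\eta^{1/4}.
\]
Differentiate \eqref{fixed} at $0$, and use Lemma \ref{free}(iv), Lemma \ref{layer}, \eqref{weight} and \eqref{moments}. This gives
\[
\phi_+'(0)+\eps^3\psi_+'(0)=-\Big(d(\lambda)+\frac{i}{2d(\lambda-\frac12)}\Big)\zeta_+-d(0)\zeta_-+O\big(\delta\jb\lambda^{1/2}|\zeta|\big).
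\]
Set
\[
G(\lambda)=\frac{\lambda\,\Gamma(\lambda+\frac12)}{\Gamma(\lambda+1)}.
\]
The bracket above equals $e^{-i\pi/4}G(\lambda)$, and $d(0)=e^{-i\pi/4}G(1)$. Therefore
\[
\mathsf M(\lambda)=\begin{pmatrix}G(\lambda)&G(1)\\G(1)&G(\lambda)\end{pmatrix}+O\big(\delta\jb\lambda^{1/2}\big),\qquad
\det\mathsf M(\lambda)=G(\lambda)^2-G(1)^2+O(\delta\jb\lambda).
\]

\step3{Counting the zeros.}
Write $(1-r)^{-1/2}=\sum_{j\ge0}c_jr^j$, where all $c_j$ are positive. The Beta integral gives
\[
G(\lambda)=\frac1{\sqrt\pi}\sum_{j\ge0}c_j\,\frac{\lambda}{\lambda+j+\frac12}.
\]
Thus $\im G(\lambda)$ has the sign of $\im\lambda$. On $[0,\infty)$ we have $G(0)=0$ and $G'>0$. So the only zero of $G^2-G(1)^2$ in $\{\re\lambda\ge0\}$ is $\lambda=1$, and it is simple. Since $|G(\lambda)|^2\sim|\lambda|$ at infinity,
\[
|G(\lambda)^2-G(1)^2|\ge C^{-1}\jb\lambda\qquad\text{for }\re\lambda\ge0,\ |\lambda-1|\ge\tfrac12 .
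\]
For small $\delta$, $\det\mathsf M$ has no zero in this region. Rouch\'e's theorem on $|\lambda-1|=\frac12$ completes the proof.
\end{proof}

This fixes $\delta_1$. From now on all parameters are fixed, and constants may depend on them.

\subsection{Rescaled problems and the linearized flow}\label{sec-flow}
Replace $x$ by $(1-x)/\sqrt{\gamma_1}$. The junction is then at $0$ and the control at $L=\gamma_1^{-1/2}$. Set
\[
(\nu_1,\nu_2)=(1,\eps^2),\qquad(\theta_1,\theta_2)=(\alpha_1,\alpha_2/\sigma),\qquad N(y)=(\bar y_1y_2,\ by_1^2),
\]
and
\[
X=\{y\in[H^1(\R_+)]^2\mid y_1(0)=y_2(0)\},\qquad\|y\|^2=\sum_{j=1}^2\int(\nu_j|y_j'|^2+|y_j|^2)\,dx .
\]
For $0<\rho\le1$, let $I_\rho=(0,L/\rho)$, and let $X_\rho$ be the subspace of $X$ whose elements vanish for $x\ge L/\rho$. Put $I_0=\R_+$ and $X_0=X$. Thus $X_1$ is identified with $\mathcal H$. For $0\le\rho\le1$, let $A_\rho$ be the self-adjoint operator on $[L^2(I_\rho)]^2$ defined by
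\[
(A_\rho y)_j=-\nu_jy_j''+\rho^2\theta_jy_j,\qquad y\in X_\rho\cap[H^2(I_\rho)]^2,\qquad y_1'(0)+\eps^2y_2'(0)=\rho\alpha L\,y_1(0).
\]

Fix a smooth function $\vartheta$ equal to $0$ near $0$ and to $1$ near $L$. Write $(u,v)=y+k$ with $k=h(t)\vartheta(x)$, and put $f_j=(i\partial_t+\nu_j\partial_x^2-\theta_j)k_j$. Then \eqref{system}--\eqref{data} is the case $\rho=1$ of
\begin{equation}\label{Prho}
iy_t-A_\rho y+N(y+k)+f=0,\qquad y(t)\in X_\rho .
\end{equation}
Solutions are always understood in the sense of Duhamel's formula.

Define $S_\rho y(x)=\rho^2y(\rho x)$. For $\rho\le1$ we have $\|S_\rho y\|\le\rho^{3/2}\|y\|$. If $y$ solves \eqref{Prho} with parameter $1$, then $S_\rho y(t_0+\rho^2t)$ solves it with parameter $\rho$. The forcing terms become $S_\rho k(t_0+\rho^2t)$ and $\rho^2S_\rho f(t_0+\rho^2t)$. Their norms below are $O(\rho^{3/2}M)$ as long as $t_0+\rho^2\tau\le T$. Hence, for $\rho$ small in terms of $M$ and $T$, the rescaled terms satisfy
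\begin{equation}\label{forcing}
\|k\|_{L^\infty(0,\tau;H^1(I_\rho))}+\|f\|_{L^2(0,\tau;H^1(I_\rho))}\le\rho .
\end{equation}

By Theorem \ref{th-profile}, the function
\[
\mathbf Y(t)=S_{(1-t)^{-1/2}}Y,\qquad 0\le t<1,
\]
solves \eqref{Prho} with $\rho=0$ and $k=f=0$. Let $\Lambda=1+\frac x2\partial_x$. Equations \eqref{profile} and \eqref{profile-bounds} give $Y''=O(\jb x^{-2})$, so $\Lambda Y\in X$. Consequently $r\mapsto S_rY$ is of class $C^1$ in $X$, with derivative $2\Lambda Y$ at $r=1$.

Let $B(t)=N'(\mathbf Y(t))$, a real-linear multiplication operator. Fix $\tau<1$. By Lemma \ref{linear} and Gronwall's lemma, the equation
\begin{equation}\label{affine}
iz_t-A_\rho z+B(t)z+F=0
\end{equation}
is well posed in $X_\rho$. Uniformly in $\rho\in[0,1]$ and $t\le\tau$, its solutions satisfy
\begin{equation}\label{affine-bound}
\|z(t)\|\le C_\tau\big(\|z(0)\|+\|F\|_{L^2(0,t;H^1(I_\rho))}\big).
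\end{equation}
Let $\mathcal U(t)$ be the solution map for $\rho=0$ and $F=0$. By self-similarity,
\[
\mathcal T(s)=S_{e^{-s/2}}\,\mathcal U(1-e^{-s}),\qquad s\ge0,
\]
is a strongly continuous semigroup of real-linear operators on $X$.

\begin{proposition}\label{decay}
There are $C_1,\omega>0$ and a continuous real-linear form $\ell:X\to\R$ such that $\ell(\Lambda Y)=1$ and
\[
\|\mathcal T(s)z\|\le C_1e^{-\omega s}\|z\|\qquad\text{whenever }\ell(z)=0 .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{key}(i) with $\rho_n=0$ and by Lemma \ref{linear}, the operator $\mathcal U(\tau)-e^{-i\tau A_0}$ maps weakly null sequences to null sequences. So it is compact on $X$. As $e^{-i\tau A_0}$ is an isometry of $X$, $\mathcal T(s)$ is the sum of a compact operator and an operator of norm at most $e^{-3s/4}$. In other words, the semigroup is quasi-compact.

Complexify $X$ by the embedding $z\mapsto(z,\bar z)\in X\times X$, and let $\mathcal L$ be the generator. We use \cite[Theorem V.3.7]{EN}. For a quasi-compact semigroup, it states that the spectrum of the generator in $\{\re\lambda\ge0\}$ consists of finitely many eigenvalues of finite algebraic multiplicity, and that the semigroup decays exponentially on the kernel of the associated spectral projection.

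The function $\partial_t\mathbf Y$ solves the linearized equation, which gives $\mathcal T(s)\Lambda Y=e^s\Lambda Y$. Also $\Lambda Y(0)=Y(0)\ne0$. So $1$ is an eigenvalue. It remains to show that there is no other eigenvalue with $\re\lambda\ge0$, and that $1$ is algebraically simple. The spectral projection then acts on $X$ as $z\mapsto\ell(z)\Lambda Y$.

Let $z\in X$ be in the domain of the generator, and let $\varphi\in X$ have bounded support. Differentiate $(\mathcal T(s)z,\varphi)_{L^2}$ at $s=0$, after moving the dilation onto $\varphi$. We obtain
\[
(\mathcal Lz,\varphi)_{L^2}=-i\sum_j\nu_j(z_j',\varphi_j')_{L^2}+(iB(0)z-\Lambda z,\varphi)_{L^2}.
\]
Hence $z\in H^2_{\rm loc}[0,\infty)$ and
\[
(\mathcal Lz)_j=i\nu_jz_j''-\Lambda z_j+i(B(0)z)_j,\qquad z_1'(0)+\eps^2z_2'(0)=0 .
\]
Write the elements of $X\times X$ as $z_\pm=(\eps^{-1}\phi_\pm,\psi_\pm)$. An eigenvector with $\re\lambda\ge0$ then solves \eqref{eigen}, so it equals $\Psi_\lambda\zeta$ with $\zeta\ne0$ and $\mathsf M(\lambda)\zeta=0$. By Proposition \ref{mode}, the only such eigenvalue is $1$, and it is a simple zero of $\det\mathsf M$. In particular its eigenspace has dimension one.

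Suppose that $(\mathcal L-1)z=\Psi_1\zeta$, with $\zeta\neq0$ and $\mathsf M(1)\zeta=0$. Differentiating \eqref{eigen} in $\lambda$ shows that $z-\partial_\lambda\Psi_\lambda\zeta|_{\lambda=1}$ is an $L^2$ solution of \eqref{eigen} at $\lambda=1$. So it equals $\Psi_1\tilde\zeta$ for some $\tilde\zeta$. The flux condition for $z$ becomes $\mathsf M'(1)\zeta+\mathsf M(1)\tilde\zeta=0$. Thus
\[
\mathsf M(\lambda)\big(\zeta+(\lambda-1)\tilde\zeta\big)=O(|\lambda-1|^2),
\]
and $\det\mathsf M$ vanishes to second order at $1$. This is a contradiction.
\end{proof}

We now compare the nonlinear flow on a long interval with the linearized flow on the half-line. We do not claim that the error is small relative to the perturbation, since high frequencies reach the far end at once. It is enough that the constant $3$ below does not depend on $\tau$.

\begin{lemma}\label{compare}
Let $0<\tau<1$. There are $D_\tau>0$ and a function $o_\tau(\rho)$, tending to $0$ with $\rho$, such that the following holds for small $\rho>0$. Assume \eqref{forcing}, and let $y_0\in X_\rho$ satisfy $D:=\|y_0-Y\|\le D_\tau$. Then the solution of \eqref{Prho} with $y(0)=y_0$ exists on $[0,\tau]$, and
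\[
\sup_{0\le t\le\tau}\|y(t)-\mathbf Y(t)-\mathcal U(t)(y_0-Y)\|\le3D+o_\tau(\rho).
\]
\end{lemma}

\begin{proof}
The function $o_\tau$ may change from line to line. Since $N$ is quadratic,
\[
N(y)=By-N(\mathbf Y)+N(y-\mathbf Y).
\]
Let $z$ solve \eqref{affine} on $I_\rho$ with $F=-N(\mathbf Y)$ and $z(0)=y_0$. The solution of the same problem on the half-line is $\tilde z=\mathbf Y+\mathcal U(\cdot)(y_0-Y)$. We claim that, uniformly for $D\le1$,
\begin{equation}\label{twoD}
\sup_{t\le\tau}\|z(t)-\tilde z(t)\|\le2D+o_\tau(\rho).
\end{equation}
It suffices to check this along sequences with $\rho_n\to0$ and $y_{0,n}\rightharpoonup y_\infty$ in $X$. By Lemma \ref{key}(ii), both $z_n$ and $\tilde z_n$ stay within $\|y_{0,n}-y_\infty\|+o(1)$ of the half-line solution with datum $y_\infty$. Weak convergence gives
\[
\|y_{0,n}-y_\infty\|^2=\|y_{0,n}-Y\|^2-\|y_\infty-Y\|^2+o(1),
\]
and \eqref{twoD} follows.

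Next, $y-z$ solves \eqref{affine} with zero datum and with source $N(y-\mathbf Y)+N(y+k)-N(y)+f$. Let $Q(t)=\sup_{[0,t]}\|y-\mathbf Y\|$. As long as $Q(t)\le1$, estimates \eqref{affine-bound}, \eqref{forcing} and \eqref{twoD} give
\[
\|y(t)-z(t)\|\le C_\tau(Q(t)^2+\rho),\qquad Q(t)\le C_\tau D+o_\tau(\rho)+C_\tau Q(t)^2 .
\]
For small $D$ and $\rho$, a continuity argument yields $Q\le2C_\tau D+o_\tau(\rho)$. By Proposition \ref{lwp}, the solution exists on $[0,\tau]$. After decreasing $D_\tau$, we get $\|y-z\|\le D+o_\tau(\rho)$. With \eqref{twoD}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}
We rescale repeatedly, and we remove the unstable mode at each stage by the choice of the scale.

\step1{Choice of the scale.}
There are $C_0\ge1$ and $D_*>0$ with the following property. If $y\in X$ and $D=\|y-Y\|\le D_*$, then some $r>0$ satisfies
\begin{equation}\label{modulation}
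\ell(S_ry-Y)=0,\qquad|r-1|\le C_0D,\qquad\|S_ry-Y\|\le C_0D .
\end{equation}
Indeed, $S_ry$ is continuous in $r$, and near $r=1$ we have
\[
S_ry-Y=2(r-1)\Lambda Y+o(r-1)+O(D)\quad\text{in }X,
\]
where the term $o(r-1)$ does not depend on $y$. Apply $\ell$ and use the intermediate value theorem.

\step2{The constants and the open set.}
Choose $\mu\in(0,\frac14)$ so that
\begin{equation}\label{mu}
C_0\big(C_1\mu^{2\omega}+3\mu^{3/2}\big)\le\tfrac12 .
\end{equation}
Set $\tau=1-\mu^2$ and $\bar D=\min\{D_\tau,D_*,\frac12\}$. Choose $\bar\rho\le1$ with $2\bar\rho^2<T$ and so small that, for $\rho\le\bar\rho$, the bound \eqref{forcing} holds, Lemma \ref{compare} applies, and $C_0o_\tau(\rho)\le\bar D/2$.

We have $S_\rho X_1=X_\rho$. These spaces increase as $\rho$ decreases, and their union is dense in $X$. So, for some $\rho_*\le\bar\rho/2$, the open set
\[
\mathcal O=\{y_0\in X_1\mid\|S_{\rho_*}y_0-Y\|<\bar D/C_0\}
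\]
is nonempty. Let $y_0\in\mathcal O$ and let $h$ be as in the theorem. Denote by $y$ the corresponding solution of \eqref{Prho} with parameter $1$.

\step3{The iteration.}
We construct times $t_n$ and scales $\rho_n\le2^{-n}\bar\rho$ such that $y$ exists on $[0,t_n]$ and
\[
\ell\big(S_{\rho_n}y(t_n)-Y\big)=0,\qquad D_n:=\|S_{\rho_n}y(t_n)-Y\|\le\bar D .
\]
For $n=0$, take $t_0=0$ and apply \eqref{modulation} to $S_{\rho_*}y_0$.

Given $t_n$ and $\rho_n$, put $t_{n+1}=t_n+\tau\rho_n^2$. Then $t_{n+1}\le\frac43\bar\rho^2<T$. By Lemma \ref{compare}, applied to $S_{\rho_n}y(t_n+\rho_n^2\,\cdot)$, the solution exists up to $t_{n+1}$. Apply $S_\mu$ to the estimate of that lemma at time $\tau$. Since $S_\mu\mathbf Y(\tau)=Y$ and $S_\mu\mathcal U(\tau)=\mathcal T(-2\log\mu)$, Proposition \ref{decay} gives
\[
\|S_{\mu\rho_n}y(t_{n+1})-Y\|\le\big(C_1\mu^{2\omega}+3\mu^{3/2}\big)D_n+o_\tau(\rho_n)\le\bar D/C_0 .
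\]
Let $r_n$ be given by \eqref{modulation} for $S_{\mu\rho_n}y(t_{n+1})$, and set $\rho_{n+1}=r_n\mu\rho_n$. By \eqref{mu},
\begin{equation}\label{recursion}
\max\{D_{n+1},|r_n-1|\}\le\tfrac12D_n+C_0o_\tau(\rho_n)\le\bar D .
\end{equation}
In particular $\rho_{n+1}\le\rho_n/2$, and the induction continues.

\step4{The asymptotics.}
Let $T^*=\lim t_n<T$. Since $\rho_n\to0$, \eqref{recursion} gives $D_n\to0$ and $r_n\to1$. Therefore
\[
\frac{T^*-t_n}{\rho_n^2}=\tau\sum_{j\ge0}\frac{\rho_{n+j}^2}{\rho_n^2}\longrightarrow\frac{\tau}{1-\mu^2}=1 .
\]
Let $t=t_n+\rho_n^2t'$ with $0\le t'\le\tau$. By Lemma \ref{compare} and the last limit, uniformly in $t'$,
\[
S_{\rho_n}y(t)=\mathbf Y(t')+o(1)\ \text{ in }X,\qquad\frac{T^*-t}{\rho_n^2}=1-t'+o(1).
\]
As $1-t'\ge\mu^2$, it follows that $S_{\sqrt{T^*-t}}\,y(t)\to Y$ in $X$. The rescaled lifting $S_{\sqrt{T^*-t}}\,k(t)$ tends to zero in $H^1$. This proves \eqref{convergence}. The remaining assertions follow, because $Y_1(0)=\sqrt\kappa\,U(0)\ne0$. \qed

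\section{Final comments and open problems}\label{sec4}

The Kirchhoff problem \eqref{system}--\eqref{data} is locally well posed in $\mathcal H$ for all the parameters considered here, and it has stable blow-up when $\delta$ is small. On the half-line with $\alpha=\alpha_1=\alpha_2=0$, and still for small $\delta$, blow-up even occurs for arbitrarily small data. Indeed, $S_\rho Y\to0$ in $H^1$ as $\rho\to0$, and the corresponding solution blows up at time $\rho^{-2}$.

Our argument is perturbative in $\delta$, and we have not computed $\delta_1$. We do not know whether blow-up occurs for every $b\ne1$. The case $b=\frac12$, in which the system is Hamiltonian, is not covered and seems the most interesting one.

The set $\mathcal O$ depends on the bound $M$. Theorem \ref{th-main} applies to any feedback whose output starts from zero and has a prescribed bound on its rate of change. It makes no claim about controls that are only square integrable, or about the Gramian feedback of \cite{BCMT}.

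\appendix

\section{Auxiliary results}\label{apxA}

We use the spaces and operators of Subsection \ref{sec-flow}, with no smallness assumption on $\eps$ or $\beta$. The form of $A_\rho+1$ has domain $X_\rho$ and equals
\[
q_\rho(z)=\|z\|^2+\rho^2\sum_j\theta_j\|z_j\|_{L^2}^2+\rho\alpha L|z_1(0)|^2=(1+O(\rho))\|z\|^2 .
\]
In general $N(y)$ violates the continuity condition at the junction. The next lemma shows that this causes no loss of regularity. A smoothing effect of this kind was found by Beauchard and Laurent \cite{BL}. We prove it with the classical multiplier, also used in \cite[Appendix B]{BCMT}, so that the constants do not depend on the length of the interval.

\begin{lemma}\label{linear}
Let $0\le\rho\le1$, $0<\tau\le1$, $z_0\in X_\rho$ and $F\in L^2(0,\tau;[H^1(I_\rho)]^2)$. The solution of $iz_t-A_\rho z+F=0$, $z(0)=z_0$, belongs to $C([0,\tau];X_\rho)$, and
\[
\sup_{t\le\tau}\|z(t)\|+\|z_x\|_{L^2((0,\tau)\times\partial I_\rho)}\le C\big(\|z_0\|+\|F\|_{L^2(0,\tau;H^1(I_\rho))}\big).
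\]
The constant $C$ does not depend on $\rho$ or $\tau$.
\end{lemma}

\begin{proof}
By density, we may take $z_0$ in the domain of $A_\rho^2$ and $F\in C_c^\infty((0,\tau);H^1)$. Then $z$ is of class $C^1$ with values in the domain of $A_\rho$. Integration by parts in $\re(iF,(A_\rho+1)z)_{L^2}$ gives
\begin{equation}\label{energy}
\frac12\frac d{dt}q_\rho(z)=\re\sum_j\Big(\int_{I_\rho}i\big(\nu_jF_{j,x}\bar z_{j,x}+(1+\rho^2\theta_j)F_j\bar z_j\big)dx-\big[i\nu_jF_j\bar z_{j,x}\big]_0^{L/\rho}\Big).
\end{equation}
The term at $L/\rho$ is absent when $\rho=0$.

Suppose that $i\phi_t+\nu\phi_{xx}=g$ for $x\in(0,l)$. Let $m\in C_c^2([0,l))$ be real, and assume that $m(0)=0$ or $\phi(\cdot,0)=0$. Then
\begin{equation}\label{multiplier}
\begin{aligned}
\frac d{dt}\int m\im(\bar\phi\phi_x)\,dx={}&\nu m(0)|\phi_x(t,0)|^2+\nu m'(0)\re(\bar\phi\phi_x)(t,0)\\
&+\re\int\big(2\nu m'|\phi_x|^2+\nu m''\bar\phi\phi_x+\bar g(2m\phi_x+m'\phi)\big)dx .
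\end{aligned}
\end{equation}
Fix $m$ with $m(0)=1$, and take $l=L\min\{1,\eps^{-1}\}$. Apply \eqref{multiplier} with $\nu=1$ to
\[
\phi(t,x)=z_1(t,x)-z_2(t,\eps x),
\]
which vanishes at $x=0$. This bounds $(z_{1,x}-\eps z_{2,x})(\cdot,0)$ in $L^2(0,\tau)$. The junction condition bounds $(z_{1,x}+\eps^2z_{2,x})(\cdot,0)$, so both traces at $0$ are controlled. For $\rho>0$, apply \eqref{multiplier} also to $z_j(t,L/\rho-x)$.

Write $\mathsf z=\sup_t\|z(t)\|$, let $\mathsf t$ be the norm of the traces, and let $\mathsf f=\|F\|_{L^2H^1}$. The preceding argument and \eqref{energy} give
\[
\mathsf t^2\le C(\mathsf z^2+\mathsf z\mathsf f),\qquad\mathsf z^2\le C\|z_0\|^2+C\mathsf f(\mathsf z+\mathsf t).
\]
The estimate follows from Young's inequality.
\end{proof}

By the same density argument, the traces are defined for all the solutions in the lemma, and \eqref{energy} and \eqref{multiplier} hold for them in integrated form.

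\begin{proposition}\label{lwp}
Let $0\le\rho\le1$, $y_0\in X_\rho$, $k\in L^\infty(0,T;H^1(I_\rho))$ and $f\in L^2(0,T;H^1(I_\rho))$. Then \eqref{Prho} has a unique maximal solution with $y(0)=y_0$ that is continuous with values in $X_\rho$. It depends continuously on $y_0$. Either it is defined on $[0,T]$, or its norm is unbounded on its interval of existence.
\end{proposition}

\begin{proof}
Since $H^1$ is an algebra, the map $y\mapsto N(y+k)$ is Lipschitz from each ball of $C([0,\tau];X_\rho)$ to $L^2(0,\tau;H^1)$, with bound and Lipschitz constant $O(\tau^{1/2})$. Lemma \ref{linear} and the contraction principle give a solution on a time interval that depends only on the norms of $y_0$, $k$ and $f$. The assertions follow by iteration.
\end{proof}

\section{Key lemma}\label{apxB}

The last lemma says that the weakly null part of the data does not feel the potential and keeps its norm, even after reflection at the far end.

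\begin{lemma}\label{key}
Let $0<\tau<1$ and $F\in L^2(0,\tau;[H^1(\R_+)]^2)$, and let $\rho_n\in[0,1]$ tend to $0$. Let $z_n$ solve \eqref{affine} with parameter $\rho_n$, and let $z$ solve it with parameter $0$. If $z_n(0)\rightharpoonup z(0)$ in $X$, then
\begin{itemize}
\item[(i)] $Bz_n\to Bz$ in $L^2(0,\tau;[H^1(\R_+)]^2)$;
\item[(ii)] $\|z_n(t)-z(t)\|^2-\|z_n(0)-z(0)\|^2\to0$, uniformly for $t\in[0,\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
We first identify the weak limit and then improve the convergence.

\step1{Weak convergence.}
By \eqref{affine-bound} and Lemma \ref{linear}, the sequence $z_n$ is bounded in $C([0,\tau];X)$, and the traces of $\partial_xz_n$ are bounded in $L^2(0,\tau)$. For each $l$ and large $n$, the equation bounds $\partial_tz_n$ in $L^2(0,\tau;H^{-1}(0,l))$. By interpolation and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $[0,\tau]\times[0,\infty)$.

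The limit lies in $L^\infty(0,\tau;X)$. It satisfies the weak form of the half-line problem for test functions in $X$ with bounded support, and these are dense in $X$. So it satisfies Duhamel's formula and equals $z$. Hence $z_n\to z$ locally uniformly, and $z_n(t)\rightharpoonup z(t)$ in $X$ uniformly in $t$. Testing each scalar equation with functions that do not vanish at $x=0$ shows also that
\[
\partial_xz_n(\cdot,0)\rightharpoonup\partial_xz(\cdot,0)\quad\text{in }L^2(0,\tau).
\]

\step2{Proof of {\rm(i)}.}
Given $l,\eta>0$, choose $m\in C^2_c([0,\infty))$ with $m(0)=0$, with $m'=1$ on $[0,l]$, and with $m'\ge-\eta$ everywhere. For large $n$, apply \eqref{multiplier} to a component $\phi$ of $z_n-z$ and integrate in time. Both $\phi$ and its source $g$ tend to zero locally uniformly, while $\phi_x$ and its trace are bounded in $L^2$. Therefore $\iint m'|\phi_x|^2\,dx\,dt\to0$, and
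\[
\limsup_{n\to\infty}\int_0^\tau\!\!\int_0^l|\phi_x|^2\,dx\,dt\le C\eta ,
\]
with $C$ independent of $\eta$. Thus $z_n\to z$ in $L^2(0,\tau;H^1(0,l))$ for every $l$. Since $\sup_{t\le\tau}\|\mathbf Y(t)\|_{H^1(l,\infty)}\to0$ as $l\to\infty$, assertion (i) follows.

\step3{Proof of {\rm(ii)}.}
By (i), the sources $F_n=Bz_n+F$ converge strongly in $L^2(0,\tau;H^1(\R_+))$. So their values at $x=0$ converge in $L^2(0,\tau)$, and their values at $x=L/\rho_n$ tend to zero in that space. Integrate \eqref{energy} for $z_n$ over $(0,t)$. The term at $L/\rho_n$ tends to zero. Every other term pairs a strongly convergent sequence with a weakly convergent one. Since $q_{\rho_n}(z_n)=\|z_n\|^2+o(1)$, we obtain
\[
\|z_n(t)\|^2-\|z_n(0)\|^2\longrightarrow\|z(t)\|^2-\|z(0)\|^2 .
\]
The convergence is uniform in $t$, because the time integrands are equi-integrable. Finally, the set $\{z(t)\mid0\le t\le\tau\}$ is compact in $X$. By Step 1,
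\[
\|z_n(t)-z(t)\|^2=\|z_n(t)\|^2-\|z(t)\|^2+o(1)
\]
uniformly in $t$, and (ii) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMR} Y. Bahri, Y. Martel and P. Rapha\"el, \emph{Self-similar blow-up profiles for slightly supercritical nonlinear Schr\"odinger equations}, Ann. Henri Poincar\'e 22 (2021).

\bibitem{BL} K. Beauchard and C. Laurent, \emph{Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control}, J. Math. Pures Appl. 94 (2010).

\bibitem{BBH} K. Bhandari, F. Boyer and V. Hern\'andez-Santamar\'ia, \emph{Boundary null-controllability of 1-D coupled parabolic systems with Kirchhoff-type conditions}, Math. Control Signals Systems 33 (2021).

\bibitem{BCMT} K. Bhandari, R. de A. Capistrano-Filho, S. Majumdar and T. Y. Tanaka, \emph{Coupled linear Schr\"odinger equations: Control and stabilization results}, arXiv:2310.04931.

\bibitem{BK} J. Bricmont and A. Kupiainen, \emph{Universality in blow-up for nonlinear heat equations}, Nonlinearity 7 (1994).

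\bibitem{DF} V. D. Dinh and L. Forcella, \emph{Blow-up results for systems of nonlinear Schr\"odinger equations with quadratic interaction}, arXiv:2010.14595.

\bibitem{Don} R. Donninger, \emph{On stable self-similar blowup for equivariant wave maps}, Comm. Pure Appl. Math. 64 (2011).

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Graduate Texts in Mathematics 194, Springer, 2000.

\bibitem{GLR} F. Genoud, S. Le Coz and J. Royer, \emph{A minimal mass blow-up solution on a nonlinear quantum star graph}, arXiv:2302.09678.

\bibitem{GLM} T.-E. Ghoul, J. Liu and N. Masmoudi, \emph{Asymptotic stability of self-similar blow-up for the two-dimensional Zakharov system}, arXiv:2611.16731.

\bibitem{HOT} N. Hayashi, T. Ozawa and K. Tanaka, \emph{On a system of nonlinear Schr\"odinger equations with quadratic interaction}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 30 (2013).

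\bibitem{HL} J. Holmer and C. Liu, \emph{Blow-up for the 1D nonlinear Schr\"odinger equation with point nonlinearity II: Supercritical blow-up profiles}, Commun. Pure Appl. Anal. 20 (2021).

\bibitem{IW} M. Ikeda and Y. Wakasugi, \emph{Small-data blow-up of $L^2$-solution for the nonlinear Schr\"odinger equation without gauge invariance}, Differential Integral Equations 26 (2013).

\bibitem{IKN} T. Inui, N. Kishimoto and K. Nishimura, \emph{Blow-up of the radially symmetric solutions for the quadratic nonlinear Schr\"odinger system without mass-resonance}, arXiv:1810.09153.

\bibitem{Li} Z. Li, \emph{On stability of self-similar blowup for mass supercritical NLS}, arXiv:2304.02078.

\bibitem{MRS} F. Merle, P. Rapha\"el and J. Szeftel, \emph{Stable self-similar blow-up dynamics for slightly $L^2$ super-critical NLS equations}, Geom. Funct. Anal. 20 (2010).

\bibitem{ND} N. U. C. Nguyen and V. D. Dinh, \emph{Finite-time blow-up for the four-dimensional mass-critical quadratic nonlinear Schr\"odinger system without mass resonance}, arXiv:2608.18453.

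\bibitem{Oh} T. Oh, \emph{A blowup result for the periodic NLS without gauge invariance}, C. R. Math. Acad. Sci. Paris 350 (2012).

\bibitem{OAI} OpenAI, \emph{Stable self-similar blowup for a supercritical defocusing Schr\"odinger equation on the torus}, preprint (2026), github.com/openai/math.

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness}, Academic Press, 1975.

\end{thebibliography}

\end{document}
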